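# ON INFINITE HORIZON OPTIMAL CONTROL PROBLEMS WITH NONVANISHING OBJECTIVE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider discrete-time problems on a compact metric space in which any two states can be joined in a fixed number of steps. The objective functions are time-dependent, upper semicontinuous and uniformly bounded. Zaslavski proved that overtaking optimal programs exist if these functions tend uniformly to zero. We replace this hypothesis by a much weaker condition, which is necessary and sufficient for existence under all perturbations tending uniformly to zero. When the condition fails, a generic such perturbation leaves no overtaking optimal program from any initial state. The results are applied to a forest management problem.

**AMS Subject Classification:** 49J99.

**Keywords:** Baire category, compact metric space, infinite horizon, overtaking optimal program.

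## 1 Introduction and the main results

When the total benefit over an infinite horizon diverges, programs are usually compared by the overtaking criterion of von Weizsäcker and Gale [2, 13]. Two kinds of hypotheses are commonly used to obtain optimal programs. The first is that the objective functions tend to zero [4, 15]; see [17, 18] for further existence results for economic models. The second is that good programs approach a turnpike [2, 5, 14]. One-point turnpikes are stable under time-dependent perturbations [16], and we claim no novelty for existence in that case. Both kinds of hypotheses are only sufficient. Here we find the exact condition, among those unaffected by vanishing perturbations, for bounded objectives in the setting of [15].

Let $(\Delta,\rho)$ be a compact metric space and let $\Omega\subset\Delta\times\Delta$ be nonempty and closed. A *program* on an interval of nonnegative integers is a sequence $x=\{x_t\}$ whose consecutive pairs lie in $\Omega$. We keep throughout the controllability assumption of [15].

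**(A)** There is a natural number $L$ such that for all $a,b\in\Delta$ some program has $x_0=a$ and $x_L=b$.

Any two states are then joined by a program of any length at least $L$.

Let $\mathcal M$ be the set of sequences $v=\{v_t\}_{t\ge0}$ of upper semicontinuous functions $v_t:\Omega\to\mathbb R$ with $\|v\|=\sup_t\|v_t\|<\infty$, where $\|v_t\|=\sup_\Omega|v_t|$. It is complete in the metric $\|v-w\|$, and so is each class
$$[v]=\{w\in\mathcal M:\ \lim_{t\to\infty}\|w_t-v_t\|=0\}.$$
Put
$$J^v_{s,t}(x)=\sum_{i=s}^{t-1}v_i(x_i,x_{i+1}),$$
$$H^v_{s,t}(a,b)=\sup\{J^v_{s,t}(x):\ x\text{ is a program},\ x_s=a,\ x_t=b\},$$
and $U^v(y,T)=\sup_bH^v_{0,T}(y,b)$. Superscripts are omitted when the objective is clear.

A program $x$ is *$\delta$-optimal on $[s,t]$* if $J_{s,t}(x)\ge H_{s,t}(x_s,x_t)-\delta$, and *optimal* there if this holds with $\delta=0$. These properties pass to subintervals. A program $x$ on $[0,\infty)$ is *locally optimal* if it is optimal on all bounded intervals (compare the efficient solutions of [10]). It is *overtaking optimal* if
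$$\limsup_{T\to\infty}\,[J_{0,T}(z)-J_{0,T}(x)]\le0$$
for each program $z$ with $z_0=x_0$.

Theorem 1.2 of [15] says that for each $w\in[0]$ there are programs $x^{(y)}$, $y\in\Delta$, with $x_0^{(y)}=y$ and
$$\lim_{T\to\infty}\ \sup_{y\in\Delta}\,[U^w(y,T)-J^w_{0,T}(x^{(y)})]=0.\tag{1.1}$$
Such programs are overtaking optimal. We determine all the classes which can replace $[0]$.

We say that $v$ has *property $B(\varepsilon,\delta,n)$ at $T\ge n$* if
$$H^v_{T-n,T}(x_{T-n},z_T)\ge J^v_{T-n,T}(x)-\varepsilon\tag{1.2}$$
for all programs $x,z$ which are $\delta$-optimal on $[T-n,T+n]$. Their endpoints are arbitrary. Thus $x$ can be redirected to the midpoint of $z$ with little loss.

**(B)** For each $\varepsilon>0$ there are $\delta>0$ and $n\ge L$ such that $v$ has property $B(\varepsilon,\delta,n)$ at all large $T$.

**(B₀)** The same, with (1.2) required for all programs $x$ and all $\delta$-optimal programs $z$.

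Clearly $v\in[0]$ implies (B₀), with $n=L$, and (B₀) implies (B).

**Theorem 1.1.** *Let $v\in\mathcal M$ satisfy (B). There is a bounded sequence $\{c_T\}$ such that the following assertions hold for each $w\in[v]$.*

1. *An overtaking optimal program starts from each $y\in\Delta$. A program is overtaking optimal if and only if it is locally optimal.*
2. *For each $\varepsilon>0$ there is $Q$ such that, if $\bar x$ is overtaking optimal and $x$ is a program with $x_0=\bar x_0$, then $J^w_{0,T}(x)>J^w_{0,T}(\bar x)+\varepsilon$ for at most $Q$ values of $T$.*
3. *$U^w(x_0,T)-J^w_{0,T}(x)-c_T\to0$, uniformly over all overtaking optimal programs $x$.*

*Moreover, $c_T\to0$ if and only if $v$ satisfies (B₀).*

**Theorem 1.2.** *Suppose that $v\in\mathcal M$ does not satisfy (B). Then there are $\gamma_0>0$ and a dense $G_\delta$ set $\mathcal F\subset[v]$ with the following property. For each $w\in\mathcal F$ and each program $x$ on $[0,\infty)$ there is a program $z$ with $z_0=x_0$ and*
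$$\limsup_{T\to\infty}\,[J^w_{0,T}(z)-J^w_{0,T}(x)]\ge\gamma_0 .$$
*If all the functions $v_t$ and $H^v_{t,t+L}$ are continuous, the same holds in the subspace of $[v]$ formed by sequences of continuous functions.*

**Corollary 1.3.** *Let $v\in\mathcal M$. Every $w\in[v]$ has overtaking optimal programs from all initial states if and only if (B) holds. Every $w\in[v]$ has programs satisfying (1.1) if and only if (B₀) holds.*

Only the necessity of (B₀) needs comment. If (1.1) holds throughout $[v]$, then Theorem 1.2 gives (B), and assertion 3 of Theorem 1.1 gives $c_T\to0$.

The class $[0]$ is nowhere dense in $\mathcal M$. In contrast, we have the following result, which is in the spirit of the generic turnpike theorems of [14].

**Proposition 1.4.** *The set of $v$ satisfying (B) contains an open dense subset of $\mathcal M$.*

For slowly varying objectives (B) takes a more explicit form. Let $\phi:\Omega\to\mathbb R$ be bounded and upper semicontinuous, and let $H_n$ denote $H_{0,n}$ for the constant sequence $\phi$. Consider the following property of $\phi$.

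**(P)** For some $\mu\in\mathbb R$ the functions $H_n-n\mu$ converge uniformly on $\Delta\times\Delta$ to a function $h$, and $h(a,b)=0$ whenever $h(a,a)=h(b,b)=0$.

In weak KAM theory $-h$ is called the Peierls barrier and $\{a:h(a,a)=0\}$ the Aubry set [1].

**Theorem 1.5.** *Let $v\in\mathcal M$. Assume that $\|v_{t+1}-v_t\|\to0$ and that $\{v_t\}$ is relatively compact in the uniform norm. Then (B) holds if and only if each uniform limit point of $v_t$, $t\to\infty$, has property (P).*

**Examples.** (a) Let $v_t=\alpha_t\phi$, where $\alpha_t\ge0$ is bounded and $\alpha_{t+1}-\alpha_t\to0$. Then (B) holds if and only if $\alpha_t\to0$, which is the case treated in [15], or $\phi$ has property (P).

(b) If all $v_t$ are nonpositive and vanish on a set $\Omega'\subset\Omega$ which itself satisfies (A), then (B₀) holds.

(c) Let $\Delta=\{0,1\}$, $\Omega=\Delta\times\Delta$ and $\phi(a,b)=-|a-b|$. Constant programs are overtaking optimal, but (P) fails. Thus (B) characterizes existence for a whole class $[v]$, not for a single objective.

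Section 2 collects auxiliary results and proves Proposition 1.4. Theorems 1.1, 1.2 and 1.5 are proved in Sections 3, 4 and 5. Section 6 treats the forest model.

## 2 Auxiliary results

Let $t-s\ge L$. By compactness, $H_{s,t}$ is finite, attained and upper semicontinuous. Replacing the first or the last $L$ steps of a program changes its value by at most $2L\|v\|$. Hence
$$\sup H^v_{s,t}-\inf H^v_{s,t}\le4L\|v\|.\tag{2.1}$$
For $s+L\le r\le t-L$ we have
$$H_{s,t}(a,b)=\max_m\,[H_{s,r}(a,m)+H_{r,t}(m,b)].\tag{2.2}$$
Put
$$D_{s,t}=\sup_{a,a',b,b'}[H_{s,t}(a,b)+H_{s,t}(a',b')-H_{s,t}(a,b')-H_{s,t}(a',b)].$$
This is the projective diameter of max-plus algebra. The following condition is an approximate form of the memory loss property studied there [6, 7, 11].

**(D)** For each $\theta>0$ there is $n\ge L$ such that $D_{s,s+n}\le\theta$ for all large $s$.

**Lemma 2.1.** *Let $r\le s\le t-L$. Then $D_{r,t}\le D_{s,t}$, and for all $y,a,b,b'\in\Delta$,*
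$$\big|[H_{r,t}(y,b)-H_{r,t}(y,b')]-[H_{s,t}(a,b)-H_{s,t}(a,b')]\big|\le D_{s,t}.$$
*The time-reversed statements also hold.*

*Proof.* Let an optimal program on $[r,t]$ from $y$ to $b$ be in state $m$ at time $s$. Then
$$H_{r,t}(y,b)-H_{r,t}(y,b')\le H_{s,t}(m,b)-H_{s,t}(m,b').$$
Interchanging $b$ and $b'$, we see that for each $y$ the left side lies between the infimum and the supremum over $m$ of the right side. These two numbers differ by at most $D_{s,t}$, which gives both claims. The reversed case is symmetric. □

**Lemma 2.2.** *Let $v$ have property $B(\varepsilon,\delta,n)$ at $T$, where $n\ge L$.*

1. *If $r\le T-n$, $x$ is a program on $[r,T+n]$, and $x,z$ are $\delta$-optimal on $[T-n,T+n]$, then*
$$H_{r,T}(x_r,z_T)\ge J_{r,T}(x)-\varepsilon.\tag{2.3}$$
*In particular, $v$ has property $B(\varepsilon,\delta,n')$ at $T$ for $n\le n'\le T$.*
2. *If $\sum_{t=T-n}^{T+n-1}\|w_t-v_t\|\le\min\{\delta,\varepsilon\}/4$, then $w$ has property $B(2\varepsilon,\delta/2,n)$ at $T$.*
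3. *$D_{T-n,T+n}\le2\varepsilon$.*

*Consequently, if $v$ satisfies (B), then each $w\in[v]$ satisfies (B) and (D).*

*Proof.* For assertion 1, follow $x$ up to time $T-n$ and use (1.2). In assertion 2, the values of $J$ and $H$ on subintervals of $[T-n,T+n]$ change by at most $\min\{\delta,\varepsilon\}/4$, which gives the claim. For assertion 3, let $x,z$ be optimal on $[T-n,T+n]$. By (1.2),
$$H_{T-n,T+n}(x_{T-n},z_{T+n})\ge J_{T-n,T}(x)+J_{T,T+n}(z)-\varepsilon .$$
Add the same inequality with $x$ and $z$ interchanged. □

To *add a premium $\eta\ge0$ at $(m,r)$* means to replace $v_{r-1}(a,b)$ by $v_{r-1}(a,b)+\eta\mathbf 1_{\{m\}}(b)$. This preserves upper semicontinuity. A program on $[s,t]$ collects the premium exactly when $s<r\le t$ and $x_r=m$.

**Lemma 2.3.** *Let $0<\eta\le1$, $C=4L(\|v\|+1)$, $N\ge L$ and $N\eta>2C$. Let $x$ be $v$-optimal on $[s,s+2N]$, and let $u$ be obtained from $v$ by adding the premium $\eta$ at $(x_r,r)$ for $s<r\le s+2N$. Then each $u$-optimal program $z$ on $[s,s+2N]$ has $z_{s+N}=x_{s+N}$, and $D^u_{s,s+2N}=0$.*

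*Proof.* Suppose that $z$ does not meet $x$ on one of the intervals $[s,s+N]$, $[s+N,s+2N]$. On that interval (2.1) gives
$$J^u(z)=J^v(z)\le J^v(x)+C=J^u(x)-N\eta+C\le J^u(z)+2C-N\eta,$$
a contradiction. So $z$ meets $x$ at times $p\le s+N\le q$. On $[p,q]$ the program $x$ is $v$-optimal and collects all the premiums. Hence $z$ must collect them too, and $z=x$ there.

It follows that $H^u_{s,s+2N}(a,b)$ is the sum of a function of $a$ and a function of $b$. □

*Proof of Proposition 1.4.* Let $v\in\mathcal M$ and $0<\eta\le1$. Apply Lemma 2.3 on every interval $[2kN,2(k+1)N]$. We get $u$ with $\|u-v\|\le\eta$, and states $m_k$ such that each $u$-optimal program on the $k$th interval is at $m_k$ at time $t_k=(2k+1)N$.

Join any initial state and the points $(m_k,t_k)$ successively by $u$-optimal pieces. The resulting program $\bar x$ is locally optimal for $u$, because an optimal program on $[0,t_k]$ passes through $(m_j,t_j)$ for all $j<k$.

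Obtain $u'$ from $u$ by adding the premium $\eta$ at $(\bar x_r,r)$ for all $r\ge1$. Let $\|w-u'\|\le\eta/8$, and let $z$ be $\eta/4$-optimal for $w$ on some interval. If $z$ meets $\bar x$ at times $p$ and $q\ge p+2$ but not in between, then
$$J^w_{p,q}(\bar x)-J^w_{p,q}(z)\ge\eta(q-p-1)-\eta(q-p)/4\ge\eta/2,$$
which is impossible. If $z$ avoids $\bar x$ on a subinterval of length $n\ge L$, then on that subinterval (2.1) gives
$$3n\eta/4-4L\|u\|\le J^w(\bar x)-J^w(z)\le\eta/4+4L\|w\|.$$
Hence, for large $n$, each $\eta/4$-optimal program on $[T-n,T+n]$ meets $\bar x$ in both halves, and so equals $\bar x_T$ at time $T$. Thus $w$ satisfies (B). Since $\|u'-v\|\le2\eta$, Proposition 1.4 is proved. □

## 3 Proof of Theorem 1.1

Let $w\in[v]$, $K=4L\|w\|$ and $y\in\Delta$. As in [15], we pass to the limit in finite horizon problems. Let $\bar x$ be a pointwise limit of programs $z^k$ which start from $y$ and are $w$-optimal on $[0,S_k]$, where $S_k\to\infty$. Such limits exist by compactness, and each locally optimal program from $y$ is one of them.

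Let $\varepsilon>0$. By Lemma 2.2 there are $\delta>0$ and $\tau\ge n\ge L$ such that $w$ has property $B(\varepsilon,\delta,n)$ at all $T\ge\tau$. We claim that for $T\ge\tau$,
$$J^w_{0,T}(\bar x)\ge U^w(y,T)-K,\tag{3.1}$$
and that for each program $x$ from $y$ which is $\delta$-optimal on $[T-n,T+n]$,
$$J^w_{0,T}(\bar x)\ge J^w_{0,T}(x)-\varepsilon.\tag{3.2}$$
Indeed, if $S_k\ge T+n$, then $J^w_{0,T}(z^k)=H^w_{0,T}(y,z^k_T)$. So $z^k$ satisfies both inequalities by (2.1) and (2.3). They pass to $\bar x$ by upper semicontinuity.

Let $x$ be any program from $y$, and let $E$ be the set of $T\ge\tau$ for which (3.2) fails. Suppose that $T_0<\dots<T_q$ belong to $E$ and are at least $2n$ apart. The program $x$ can be improved by $\delta$ on each interval $[T_i-n,T_i+n]$, $i<q$, without changing the endpoints. Therefore
$$U^w(y,T_q)\ge J^w_{0,T_q}(x)+q\delta\ge J^w_{0,T_q}(\bar x)+q\delta .$$
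By (3.1), $q\le K/\delta$. So $E$ has at most $2n(K/\delta+1)$ elements, and $\bar x$ is overtaking optimal. Conversely, an overtaking optimal program is locally optimal, since an improvement on a bounded interval gives a permanent gain. This proves assertions 1 and 2, with $Q=\tau+2n(K/\delta+1)$.

Now fix a locally optimal program $\hat x$ for $v$. For $T\ge L$ put
$$g_T(m)=U^v(\hat x_0,T)-H^v_{0,T}(\hat x_0,m),\qquad g^y_T(m)=U^w(y,T)-H^w_{0,T}(y,m),$$
and $c_T=g_T(\hat x_T)$. This sequence is bounded by (2.1). By Lemma 2.1, for $L\le k\le T$,
$$|g^y_T(m)-g_T(m)|\le D^v_{T-k,T}+D^w_{T-k,T}+2\sum_{t=T-k}^{T-1}\|w_t-v_t\|.$$
Since $v$ and $w$ satisfy (D), $g^y_T(m)-g_T(m)\to0$ uniformly in $y$ and $m$.

Given $\varepsilon>0$, choose $\delta,n$ in (B) which serve for both $v$ and $w$. Let $x$ be locally optimal for $w$, with $x_0=y$. For all large $T$, independently of $x$, both $x$ and $\hat x$ are $\delta$-optimal on $[T-n,T+n]$ for both objectives. Applying (2.3) to $w$ and to $v$, we get
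$$g^y_T(\hat x_T)\le g^y_T(x_T)+\varepsilon,\qquad g_T(x_T)\le c_T+\varepsilon .$$
Hence $|g^y_T(x_T)-c_T|\le\varepsilon+o(1)$ uniformly in $x$. This proves assertion 3.

Suppose that (B₀) holds. Then (2.3) holds for all programs $x$. Take $z=\hat x$, and let $x$ be any extension of a maximizer for $U^v(\hat x_0,T)$. We obtain $0\le c_T\le\varepsilon$ for large $T$.

Conversely, let $c_T\to0$ and $\varepsilon>0$. Choose $\delta,n$ as in (B), increasing $n$ so that $D^v_{T-n,T}\le\varepsilon$ for large $T$. If $T$ is large and $z$ is $\delta$-optimal on $[T-n,T+n]$, then (2.3) with $x=\hat x$ gives $g_T(z_T)\le c_T+\varepsilon$. By Lemma 2.1,
$$H^v_{T-n,T}(a,b)-H^v_{T-n,T}(a,z_T)\le c_T+2\varepsilon\quad\text{for all }a,b\in\Delta.$$
This gives (B₀). Theorem 1.1 is proved. □

## 4 Proof of Theorem 1.2

Assume that $v$ does not satisfy (B). We first use small premiums to create two nearly optimal routes, one of which is temporarily well ahead of the other. We then make the lagging route slightly better.

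Given an objective and times with $s+L\le T\le t-L$, put
$$R(a,m,b)=H_{s,t}(a,b)-H_{s,T}(a,m)-H_{T,t}(m,b).$$
We say that the objective has a *$(\gamma,\theta)$-tie on $[s,t]$* if there are such a time $T$ and states $p,q$ for which
$$R(a,p,b)\le\theta,\qquad R(a,q,b)\le\theta,\qquad H_{s,T}(a,p)\ge H_{s,T}(a,q)+\gamma\tag{4.1}$$
for all $a,b\in\Delta$. By (2.2), changing $(a,b)$ changes $R(a,m,b)$ by at most $D_{s,T}+D_{T,t}$. Changing $a$ changes $H_{s,T}(a,p)-H_{s,T}(a,q)$ by at most $D_{s,T}$.

**Lemma 4.1.** *There is $\gamma\in(0,1]$ such that for each $\theta\in(0,\gamma]$ there are intervals $[s,t]$, with $s$ arbitrarily large, which have the following property. By adding to $v$, at each time in $(s,t]$, at most one premium of size at most $\theta$, one obtains an objective with a $(\gamma,\theta)$-tie on $[s,t]$.*

*Proof. Case 1: (D) holds.* Let $\varepsilon\in(0,1]$ be a number for which (B) fails, and put $\gamma=\varepsilon/2$. Choose $n\ge L$ with $D_{r,r+n}\le\theta/3$ for all large $r$. For arbitrarily large $T$ there are $\theta/3$-optimal programs $x,z$ on $[s,t]=[T-n,T+n]$ which violate (1.2). With $p=x_T$ and $q=z_T$ we have
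$$R(x_s,p,x_t)\le\theta/3,\quad R(z_s,q,z_t)\le\theta/3,\quad H_{s,T}(x_s,p)>H_{s,T}(x_s,q)+\varepsilon .$$
The remarks before the lemma give (4.1). No premium is needed.

*Case 2: (D) fails.* There is $d\in(0,1]$ such that, for each $n\ge L$, $D_{s,s+n}>d$ for infinitely many $s$. Put $\gamma=d/4$. Take $C$ and $N$ from Lemma 2.3 with $\eta=\theta$, and choose integers
$$k\ge\max\{L,3C/\theta\},\qquad l\ge6C/\theta .$$
Take a large $s$ with $D_{s,t}>d$, where $t=s+4N+2kl$. There are $v$-optimal programs $x,z$ on $[s,t]$ with
$$J^v_{s,t}(x)+J^v_{s,t}(z)>H^v_{s,t}(x_s,z_t)+H^v_{s,t}(z_s,x_t)+d .$$
Let $\xi$ be a program with the endpoints of $x$ which meets $z$. Exchanging the tails of $\xi$ and $z$ at a meeting time, we get
$$J^v_{s,t}(\xi)<J^v_{s,t}(x)-d.\tag{4.2}$$
In particular, $x$ and $z$ never meet.

Put $s'=s+2N$ and $t'=t-2N$. Obtain $v'$ from $v$ by adding the premium $\theta$ at $(x_r,r)$ for $r\in(s,s']\cup(t',t]$. Since $x$ collects all these premiums, it is $v'$-optimal, and (4.2) holds for $v'$. The program $z$ remains optimal on $[s',t']$.

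For $s'\le r\le t'$ put
$$F_1(r)=H^{v'}_{s,r}(x_s,z_r)-J^{v'}_{s,r}(z),\qquad F_2(r)=H^{v'}_{r,t}(z_r,x_t)-J^{v'}_{r,t}(z).$$
Extending programs along $z$ shows that $F_1$ is nondecreasing and $F_2$ is nonincreasing. For $s'\le r\le r'\le t'$, the number
$$E(r,r')=J^{v'}_{s,t}(x)-J^{v'}_{s,t}(z)-F_1(r)-F_2(r')$$
is the least loss, relative to $x$, of a program which has the endpoints of $x$ and follows $z$ on $[r,r']$.

By (4.2), $E(r,r)>d$. Applying (2.1) on $[s,s']$, $[s',t']$ and $[t',t]$ gives $E(s',t')\le3C$. So the total increase of $F_1-F_2$ on $[s',t']$ is
$$2E(s',t')-E(s',s')-E(t',t')\le6C .$$
Divide $[s',t']$ into $l$ intervals of length $2k$. On one of them, say $[T-k,T+k]$, the increase of $F_1-F_2$ is at most $\theta$. Put $E_0=\min_{|r-T|\le k}E(r,r)$. Then
$$d<E_0\le3C,\qquad E(T-k,T+k)\le E_0+\theta.\tag{4.3}$$
Let $\xi$ be a program which realizes $E(T-k,T+k)$.

Obtain $u^-$ from $v'$ by adding the premium $E_0/k\le\theta$ at $(z_r,r)$ for $T-k<r\le T$. Obtain $u^+$ in the same way, using $T<r\le T+k$.

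Let $u$ be either of these objectives. A program with the endpoints of $x$ which collects a new premium loses at least $E_0$ under $v'$, and gains at most $E_0$ from the new premiums. Hence $x$ is $u$-optimal. By (4.3), $\xi$ is $\theta$-optimal for $u$. Thus
$$R(x_s,x_T,x_t)=0,\qquad R(x_s,z_T,x_t)\le\theta .$$

The value $J_{s,T}(x)$ is the same for $u^-$ and $u^+$, while the two values of $J_{s,T}(\xi)$ differ by $E_0>d$. So we can choose $u\in\{u^-,u^+\}$ with $|J^u_{s,T}(x)-J^u_{s,T}(\xi)|\ge d/2$. Then
$$|H^u_{s,T}(x_s,x_T)-H^u_{s,T}(x_s,z_T)|\ge d/2-\theta\ge\gamma .$$
By Lemmas 2.3 and 2.1, $D^u_{s,T}=D^u_{T,t}=0$. Hence (4.1) holds for all $a,b$, with $p,q$ equal to $x_T,z_T$ in a suitable order. Lemma 4.1 is proved. □

Fix this $\gamma$. We call $[s,t]$ a *$\kappa$-trap* for $w$ if for each program $x$ on $[s,t]$ there are a program $z$ with the same endpoints and a time $T\in(s,t]$ such that
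$$J^w_{s,t}(z)\ge J^w_{s,t}(x)-\kappa,\qquad J^w_{s,T}(z)\ge J^w_{s,T}(x)+\gamma-\kappa.\tag{4.4}$$

**Lemma 4.2.** *For each $\theta\in(0,\gamma]$ there are intervals $[s,t]$, with $s$ arbitrarily large, each of which is a $4\theta$-trap for some $u\in\mathcal M$ with $\|u-v\|\le3\theta$. If all $v_r$ and $H^v_{r,r+L}$ are continuous, the functions $u_r$ can be chosen continuous.*

*Proof.* Take a tie on an interval $I$ from Lemma 4.1, and add a further premium $2\theta$ at $(q,T)$. Let $x$ be a program on $I$. By (4.1), there are two possibilities.

- If $x_T\ne q$, then the best program through $(q,T)$ with the same endpoints gains at least $\theta$ over $x$ on $I$.
- If $x_T=q$, then the best program through $(p,T)$ with the same endpoints loses at most $3\theta$ on $I$, and is ahead of $x$ by at least $\gamma-2\theta$ at time $T$.

Carry out this construction on $\lceil\gamma/\theta\rceil$ disjoint intervals contained in some $[s,t]$, with $s\ge L$ as large as we wish. Call the resulting objective $u$.

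Let $x$ be a program on $[s,t]$. If the second possibility occurs on some interval, modify $x$ on that interval only. Otherwise modify it on all of them, which gains at least $\gamma$ by time $t$. Thus $[s,t]$ is a $3\theta$-trap for $u$.

Now suppose that the continuity assumptions hold. In each premium replace $\mathbf 1_{\{m\}}(b)$ by $\max\{0,1-k\rho(b,m)\}$. This gives continuous objectives $u^k$ which decrease pointwise to $u$ and satisfy $\|u^k-v\|\le3\theta$. We claim that $[s-L,t+L]$ is a $4\theta$-trap for some $u^k$.

Otherwise, for each $k$ choose a program $x^k$ for which the trap property fails, and pass to a subsequence with $x^k\to x$. Monotone convergence of the continuous objectives gives $\limsup_kJ^{u^k}(x^k)\le J^u(x)$ on every subinterval. Choose $z$ and $T$ satisfying (4.4) on $[s,t]$ for $x$, $u$ and $\kappa=3\theta$. Extend $z$ by two $v$-optimal pieces of length $L$ to a program $z^k$ with the endpoints of $x^k$.

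By continuity of $H^v_{r,r+L}$, the values of these pieces converge to limits not smaller than the values of the corresponding pieces of $x$. Since $u^k\ge u$, for large $k$ the programs $x^k,z^k$ satisfy (4.4) on $[s-L,t+L]$ for $u^k$, with $\kappa=4\theta$. This contradiction proves Lemma 4.2. □

We now complete the proof of the theorem. Let $X$ be $[v]$ or, under the continuity assumptions, its closed subspace of continuous objectives. Let $\mathcal O_j$ be the interior in $X$ of the set of $w$ which have a $2^{-j}$-trap contained in $[j,\infty)$.

We show that $\mathcal O_j$ is dense. Let $w\in X$, and let $\theta\in(0,\gamma]$ satisfy $4\theta<2^{-j}$. Take $u$ and $[s,t]$ from Lemma 4.2, with $s\ge j$ so large that $\|w_r-v_r\|\le\theta$ for $r\ge s$. Replace $w_r$ by $u_r$ for $s\le r<t$. The new objective belongs to $X$, is within $4\theta$ of $w$, and has $[s,t]$ as a $4\theta$-trap. This interval is a $2^{-j}$-trap for all nearby objectives, so the new objective lies in $\mathcal O_j$.

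By Baire's theorem, $\mathcal F=\bigcap_j\mathcal O_j$ is a dense $G_\delta$ subset of $X$. Each $w\in\mathcal F$ has an infinite sequence of disjoint $\kappa_i$-traps with $\sum_i\kappa_i\le\gamma/2$. Given a program $x$, modify it on each of these traps according to (4.4). The resulting program starts from $x_0$ and is ahead of $x$ by at least $\gamma/2$ at some time in each trap. Theorem 1.2 is proved, with $\gamma_0=\gamma/2$. □

## 5 Proof of Theorem 1.5

We first reduce the theorem to constant sequences. If $T_k\to\infty$ and $v_{T_k}\to\phi$, then $v_{T_k+j}\to\phi$ for each fixed integer $j$. So by Lemma 2.2(2), (B) for $v$ implies (B) for the constant sequence $\phi$.

Conversely, let (B) fail for $v$. Then there are $\varepsilon>0$ and $T_k\to\infty$ such that $B(2\varepsilon,1/k,k)$ fails at $T_k$. Along a subsequence, $v_{T_k}\to\phi$. If $\phi$ had property $B(\varepsilon,\delta,n)$ for some $\delta>0$ and $n\ge L$, then assertions 1 and 2 of Lemma 2.2 would give a contradiction for large $k$.

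It remains to show that (B) and (P) are equivalent for a constant sequence $\phi$.

*(B) implies (P).* By Lemmas 2.1 and 2.2, $D_n=D_{0,n}$ decreases to $0$. Fix $o\in\Delta$ and put
$$f_n(a)=H_n(a,o)-H_n(o,o),\qquad g_n(b)=H_n(o,b)-H_n(o,o).$$
By Lemma 2.1 these functions have uniform limits $f,g$, with $\|f_n-f\|\le D_n$ and $\|g_n-g\|\le D_n$. Hence
$$|H_n(a,b)-H_n(o,o)-f(a)-g(b)|\le3D_n .$$
Put $\sigma=\sup(f+g)$ and $\beta_n=H_n(o,o)+\sigma$. By (2.2),
$$|\beta_{n+m}-\beta_n-\beta_m|\le D_n+D_m,$$
and so $|\beta_{kn}-k\beta_n|\le2kD_n$. Comparison with $\beta_{nm}/(nm)$ gives
$$|\beta_n/n-\beta_m/m|\le2D_n/n+2D_m/m .$$
Thus $\beta_n/n$ has a limit $\mu$, and $|\beta_n-n\mu|\le2D_n$. Therefore $H_n-n\mu$ converges uniformly to $h(a,b)=f(a)+g(b)-\sigma$.

Let $h(a,a)=h(b,b)=0$. Then $h(a,b)+h(b,a)=0$. Consider the best programs on $[0,2T]$ from $a$ to $a$ which are at $a$, respectively at $b$, at time $T$. For each $\delta>0$ both are $\delta$-optimal when $T$ is large. Applying (2.3) in both directions gives $H_T(a,a)-H_T(a,b)\to0$. Hence $h(a,b)=0$.

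*(P) implies (B).* The function $h$ is bounded and upper semicontinuous. By (2.2),
$$h(a,b)=\max_m\,[h(a,m)+h(m,b)].$$
In particular, $h(m,m)\le0$. Put $A=\{m:h(m,m)=0\}$. We factor $h$ through $A$ by the usual argument of weak KAM theory.

Given $a,b$, put $m_0=a$ and choose $m_{i+1}$ with $h(m_i,b)=h(m_i,m_{i+1})+h(m_{i+1},b)$. For $1\le i<j$ we get
$$h(a,b)\le h(a,m_i)+h(m_i,m_j)+h(m_j,b).$$
For a cluster point $m$ of $\{m_i\}$, upper semicontinuity gives
$$h(a,b)\le h(a,m)+h(m,m)+h(m,b)\le h(a,b)+h(m,m).$$
So $m\in A$ and $h(a,b)=h(a,m)+h(m,b)$. Fix $o\in A$. Since $h(m,o)=h(o,m)=0$, we obtain
$$h(a,b)\le h(a,o)+h(o,b)\le h(a,b).$$
Thus $h(a,b)=f(a)+g(b)$, where $f=h(\cdot,o)$ and $g=h(o,\cdot)$ are upper semicontinuous and vanish on $A$.

If $m_k\to m$ and $f(m_k)+g(m_k)\to0$, then $m\in A$. Both $f(m_k)$ and $g(m_k)$ then have nonpositive upper limits, so both tend to $0$. By compactness, for each $\varepsilon>0$ there is $\delta\in(0,\varepsilon)$ such that $f(m)+g(m)\ge-4\delta$ implies $|g(m)|\le\varepsilon$.

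Choose $n\ge L$ with $|H_j-j\mu-h|\le\delta$ for $j\ge n$. The midpoint $m$ of a $\delta$-optimal program of length $2n$ satisfies $f(m)+g(m)\ge-4\delta$. Hence for two such midpoints $m,m'$ and any $a$,
$$H_n(a,m')\ge H_n(a,m)-2\delta-2\varepsilon .$$
This gives property $B(4\varepsilon,\delta,n)$. Theorem 1.5 is proved. □

## 6 The forest management problem

We use the model of [15, Section 4]. A forest of area $S>0$ has $k$ species with maturity ages $n_1,\dots,n_k$. Put $\bar n=\max n_i$. The set $\Delta$ is the simplex of nonnegative vectors $a=(a_i^j)$, $1\le j\le n_i+1$, whose coordinates sum to $S$. For $j\le n_i$, $a_i^j$ is the area of species $i$ of age $j$, while $a_i^{n_i+1}$ is its over-mature area.

A pair $(a,b)$ belongs to $\Omega$ if $b_i^{j+1}=a_i^j$ for $j<n_i$ and all the harvests
$$u_i(a,b)=a_i^{n_i}+a_i^{n_i+1}-b_i^{n_i+1}$$
are nonnegative. The harvest vector lies in $\Delta_0=\{u\in\mathbb R^k_+:\sum u_i\le S\}$. By [15, Proposition 4.1], assumption (A) holds with some $L>\bar n$.

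Let $W:\Delta_0\to\mathbb R$ be continuous, not necessarily concave, and put $\phi(a,b)=W(u(a,b))$. The nonempty fibres of a polytope under a linear map depend Lipschitz continuously on the base point, in the Hausdorff metric [12]. Applying this to the polytope of programs of length $L$, we see that $H_L$ is continuous.

We impose a support condition of the kind used in [3, 8, 9].

**(F)** There is $\lambda>0$ such that $\sum n_iu_i=S$ on the set $Z$ of maximizers of $W(u)-\lambda\sum n_iu_i$ over $\Delta_0$.

**Theorem 6.1.** *Assume (F).*

1. *Suppose that for each $j$ the sum $\sigma_j=\sum_{i:\,n_i=j}u_i$ is constant on $Z$. Then $\phi$ has property (P). Hence assertions 1–3 of Theorem 1.1 hold for every $w\in\mathcal M$ with $\|w_t-\phi\|\to0$.*
2. *Suppose that $\sum n_i^2u_i$ is not constant on $Z$. Then $\phi$ does not have property (P). Hence a generic sequence of continuous functions on $\Omega$ converging uniformly to $\phi$ has no overtaking optimal program.*

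*Proof.* We use the value-loss method of [2, 8]. Put
$$V(a)=\lambda\sum_i\Big(\sum_{j\le n_i}ja_i^j+n_ia_i^{n_i+1}\Big),\qquad \mu=\lambda S+\max_{u\in\Delta_0}\Big(W(u)-\lambda\sum_i n_iu_i\Big).$$
For $(a,b)\in\Omega$ and $u=u(a,b)$, direct computation gives
$$V(b)-V(a)=\lambda\Big(S-\sum_ib_i^{n_i+1}-\sum_in_iu_i\Big).$$
Therefore
$$\phi(a,b)=\mu+V(a)-V(b)-G(a,b),\tag{6.1}$$
where $G$ is continuous and nonnegative. It vanishes exactly when $u\in Z$ and $b$ has no over-mature trees. We call the sum of $G$ along a program its *loss*. By (6.1), a program is $\delta$-optimal exactly when its loss is within $\delta$ of the least loss between its endpoints.

*Assertion 2.* For $u\in Z$ let $a^u$ be the state with $a_i^j=u_i$ for $j\le n_i$ and no over-mature trees. The constant program $a^u$ has zero loss, so $H_n(a^u,a^u)=n\mu$. If (P) held, then (6.1) would give
$$0=h(a^u,a^{u'})\le V(a^u)-V(a^{u'})\quad\text{for all }u,u'\in Z.$$
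So $V(a^u)=\lambda(S+\sum n_i^2u_i)/2$ would be constant on $Z$, a contradiction. Now apply Theorems 1.5 and 1.2.

*Assertion 1.* Each sequence $\{u(t)\}\subset Z$ defines a program of zero loss by
$$x_i^j(t)=u_i(t+n_i-j)\quad(j\le n_i),\qquad x_i^{n_i+1}(t)=0 .$$
Its total area is $\sum_jj\sigma_j=S$. Let $A_0$ be the compact set of states obtained in this way. The function $V$ equals $\lambda\sum_j\sigma_jj(j+1)/2$ on $A_0$. Since $x(t)$ depends only on $u(t),\dots,u(t+\bar n-1)$, any two points of $A_0$ are joined by a program of zero loss of any length at least $\bar n$. Conversely, if a program has zero loss on $[t-1,t+\bar n]$, then $x(t)\in A_0$.

Let $\Gamma(a,b)$ be the least loss from $a$ to $b$ in $L$ steps. It is continuous and vanishes on $A_0\times A_0$. Fix $o\in A_0$. The least loss from $a$ to $b$ over any length at least $3L$ is at most $\Gamma(a,o)+\Gamma(o,b)$.

For $\varepsilon>0$ choose an open neighborhood $N_\varepsilon$ of $A_0$ such that $\Gamma(a,b)\le\varepsilon$ and $|V(a)-V(b)|\le\varepsilon$ for $a,b\in N_\varepsilon$. By compactness there is $\beta(\varepsilon)>0$ such that a loss of at most $\beta(\varepsilon)$ on $[t-1,t+\bar n]$ implies $x(t)\in N_\varepsilon$.

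Given $\varepsilon$, put $\delta=\beta(\varepsilon)/3$. A $\delta$-optimal program $x$ on $[T-n,T+n]$, $n\ge2L$, has loss at most $2\max\Gamma+\delta$. So if $n$ is large enough, independently of $x$ and $T$, there are times $p\le T-2L$ and $q\ge T+2L$ in this interval with $x(p),x(q)\in N_\delta$. The loss of $x$ on $[p,q]$ is then at most $3\delta$. Hence $x(T-L),x(T)\in N_\varepsilon$.

For two such programs $x,z$, (6.1) gives
$$H_L(x(T-L),z(T))\ge L\mu+V(x(T-L))-V(z(T))-\varepsilon\ge J_{T-L,T}(x)-2\varepsilon .$$
So (B) holds, and Theorems 1.5 and 1.1 apply. Theorem 6.1 is proved. □

**Example.** Let $W(u)=\omega(\sum c_iu_i)$, where $c_i>0$ is the timber yield per unit area and $\omega:[0,\infty)\to\mathbb R$ is continuous. Put $r=\max c_i/n_i$ and $I^*=\{i:c_i/n_i=r\}$. Suppose that for some $\lambda_0>0$ the function $\omega(\zeta)-\lambda_0\zeta$ has its unique maximum at $rS$. This holds for every increasing strictly concave $\omega$.

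Then (F) holds with $\lambda=\lambda_0r$, and $Z$ consists of all $u\ge0$ supported on $I^*$ with $\sum n_iu_i=S$. By Theorem 6.1, *all objectives on $\Omega$ converging uniformly to $\phi$ have overtaking optimal programs if and only if the species in $I^*$ have the same maturity age.* If there are at least two such species, the optimal programs of zero loss for $\phi$ need not approach one another. In this case existence holds with neither vanishing objectives nor a single turnpike.
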